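# Minimax rates on Sobolev–Laguerre balls in the multiplicative censoring model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $Y_i=X_iU_i$, $i=1,\dots,n$, where the $X_i$ are i.i.d. with unknown density $f$ on $\mathbb R^+$, and the $U_i$ are i.i.d., independent of the $X_i$, with known $\beta(1,k)$ law, $k\ge1$ an integer. We determine, up to constant factors, the minimax $\mathbb L^2$-risk over the densities of every Sobolev–Laguerre ball, for all real indices $s>0$ and with no additional moment condition. The rate changes form at $s=2k$ and at $s=1$, and contains a logarithm only at $s=2k$. Laguerre projection estimators attain it when $s\ge1$. When $s<1$, all linear estimators lose a power of $n$. One data-driven estimator attains the rate on every ball. The results also hold for $\beta(r,k)$ noise and for products of $k$ uniform variables.

**Keywords.** Adaptive estimation. Laguerre basis. Minimax rates. Multiplicative censoring. Nonlinear estimation.

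**MSC 2010.** 62G07, 62C20.

## 1. Introduction

Let
$$Y_i=X_iU_i,\qquad i=1,\dots,n,\tag{1}$$
where $(X_i)$ and $(U_i)$ are independent i.i.d. sequences and $X_i$ has an unknown density $f\in\mathbb L^2(\mathbb R^+)$. Throughout, $k\ge1$ is an integer and the noise has the known law of
$$U=V_1\cdots V_k,\qquad V_l\text{ independent with densities } r_lv^{r_l-1}\mathbf 1_{(0,1)}(v),\quad r_l>0.\tag{2}$$
Since $\mathbb EU^a=\prod_l r_l/(r_l+a)$, the choice $r_l=l$ gives the $\beta(1,k)$ law. The choice $r_l=r+l-1$ gives $\beta(r,k)$, and $r_l=1$ gives a product of uniform variables, as in Chesneau (2013). Uniform noise is the multiplicative censoring model of Vardi (1989).

Our starting point is Belomestny, Comte and Genon-Catalot (2016). For $\beta(1,k)$ noise, they construct Laguerre projection estimators and obtain the rate $n^{-s/(s+2k+1)}$ on Sobolev–Laguerre balls of index $s$. For $k=1$ and integer $s>1$, they also state a lower bound of this order up to a logarithm. That lower bound cannot hold, as Theorem 3.1 below shows, and the authors published a correction to their paper in 2017. Comte and Genon-Catalot (2018) observed that moment conditions reduce the variance of Laguerre estimators from order $m/n$ to $\sqrt m/n$ in dimension $m$, and applied this to inverse problems. We have not consulted the full text of these last two papers and use no result from them. We credit them with this gain, and claim no priority for the rate $n^{-2s/(2s+2k+1)}$ when enough moments are finite.

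Mellin transform methods give optimal rates for other risks and classes. Belomestny and Goldenshluger (2020) treat the pointwise risk. Brenner Miguel, Comte and Johannes (2021) treat the weighted loss $\int x(\hat f-f)^2dx$ on Mellin–Sobolev balls. They point out that, for the unweighted loss, their method needs $\mathbb E(1/U)<\infty$, which excludes uniform noise.

In this paper we find the minimax rate for the unweighted loss on every Sobolev–Laguerre ball. It is $\psi_n$, given by the following table.

| Case | Range | $\psi_n$ |
|---|---|---|
| (a) | $s>2k$ | $n^{-2s/(2s+2k+1)}$ |
| (b) | $s=2k$ | $(\sqrt{\log n}/n)^{4k/(6k+1)}$ |
| (c) | $1\le s<2k$ | $n^{-2s/(s+4k+1)}$ |
| (d) | $0<s<1,\ k=1$ | $n^{-2s/(3s+3)}$ |
| (e) | $0<s<1,\ k\ge2$ | $n^{-s/(2s+2k-1)}$ |

In each case $\psi_n$ is smaller than $n^{-s/(s+2k+1)}$ by a power of $n$, and the upper and lower bounds agree up to constants. To our knowledge, cases (b)–(e) are new. So are the attainment of all five rates by one estimator and the linear minimax rate $n^{-s/(s+2k)}$ for $s<1$.

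The changes of regime arise because the index $s$ controls both the smoothness and the tail of $f$, while the noise is more harmful far from the origin. For direct observations, an effect of the tail on minimax rates was found by Juditsky and Lambert-Lacroix (2004) and Goldenshluger and Lepski (2014). The suboptimality of linear density estimators on certain Besov classes goes back to Donoho *et al.* (1996).

Section 2 constructs the estimators and bounds their risks. Section 3 gives the upper and lower rates. Section 4 contains remarks, and the proofs are in Section 5.

## 2. Estimators in the Laguerre basis

In this section, constants depend only on $k$, $r_1,\dots,r_k$ and the kernel $K$ fixed in Section 2.4.

### 2.1. Laguerre basis

Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the scalar product and norm of $\mathbb L^2(\mathbb R^+)$, and $\partial=d/dx$. With $L_j$ the Laguerre polynomials, the functions $\varphi_j(x)=\sqrt2L_j(2x)e^{-x}$, $j\ge0$, form an orthonormal basis, and $|\varphi_j|\le\sqrt2$. Put $a_j(g)=\langle g,\varphi_j\rangle$. Let $\Pi_m$ be the orthogonal projection on $S_m=\mathrm{span}(\varphi_0,\dots,\varphi_{m-1})$.

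The classical identities for Laguerre polynomials (Szegő (1975), Section 5.1) give, with $\varphi_{-1}=0$,
$$2x\varphi_j=-(j+1)\varphi_{j+1}+(2j+1)\varphi_j-j\varphi_{j-1},\qquad 2x\varphi_j'=(j+1)\varphi_{j+1}-\varphi_j-j\varphi_{j-1},\tag{3}$$
$$\mathcal L\varphi_j=(2j+1)\varphi_j,\qquad\text{where }\ \mathcal Lg=-(xg')'+xg.\tag{4}$$

### 2.2. Preliminary properties and formulas

Define
$$T=\prod_{l=1}^k\Big(1+\frac{x\partial}{r_l}\Big)=\sum_{p=0}^kc_px^p\partial^p,\qquad c_0=1,\quad c_k\ne0.$$
For $\beta(1,k)$ noise, $Tg=(x^kg)^{(k)}/k!$. Part (i) below is then the inversion formula of Belomestny *et al.* (2016), without their moment assumption.

**Proposition 2.1.**

(i) *For $g\in C^k([0,\infty))$ and $x>0$, $\mathbb E[(Tg)(xU)]=g(x)$. If $Tg$ is bounded, then $\mathbb E[(Tg)(Y_1)]=\langle g,f\rangle$.*

(ii) *The density $f_Y$ of $Y_1$ satisfies $yf_Y(y)\le r_1$, and $f_Y(u)\ge2^{-r_1}f_Y(y)$ for $y/2\le u\le y$.*

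For $m\ge1$, set
$$\omega_m(y)=1+\min(y,m),\qquad \mu_m=\mathbb E\big[\omega_m(Y_1)^{k-1/2}\big],\qquad\nu_m=\mathbb E\big[\omega_m(Y_1)^{k-1}\big].$$
Thus $1\le\nu_m\le\mu_m<\infty$.

**Proposition 2.2.** *For all $h\in S_m$ and $y>0$,*
$$(Th(y))^2\le Cm^{k+1/2}\omega_m(y)^{k-1/2}\|h\|^2,\qquad \mathbb E\big[(Th(Y_1))^2\big]\le Cm^k\nu_m\|h\|^2.\tag{5}$$
*In particular, $\|Th\|_\infty\le Cm^k\|h\|$.*

### 2.3. Projection estimator and upper risk bound

The projection estimator of Belomestny *et al.* (2016) is
$$\hat f_m=\sum_{j<m}\hat a_j\varphi_j,\qquad\hat a_j=\frac1n\sum_{i=1}^nT\varphi_j(Y_i).$$
Each $\hat a_j$ is unbiased. Moreover, $\sum_{j<m}(T\varphi_j(y))^2$ is the supremum of $(Th(y))^2$ over the unit sphere of $S_m$. The first bound in (5) therefore gives the following.

**Corollary 2.1.** *For every density $f\in\mathbb L^2(\mathbb R^+)$ and $m\ge1$,*
$$\mathbb E\|\hat f_m-f\|^2\le\|f-\Pi_mf\|^2+C\,\frac{m^{k+1/2}\mu_m}{n}.$$

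### 2.4. A nonlinear estimator

Fix an even $C^\infty$ probability density $K$, supported in $[-1,1]$ and nonincreasing on $\mathbb R^+$. For $x>0$ and $0<\delta\le1/2$, let
$$K_{x,\delta}(u)=K\Big(\frac{u-x}{\delta x}\Big),\qquad M_\delta(x)=\langle K_{x,\delta},f\rangle,\qquad\hat M_\delta(x)=\frac1n\sum_{i=1}^n(TK_{x,\delta})(Y_i).$$
Since $f\ge0$, the local mass $M_\delta(x)$ is nondecreasing in $\delta$. The standard deviation of its unbiased estimator $\hat M_\delta(x)$ is at most of order
$$\eta_\delta=\delta^{1/2-k}n^{-1/2},$$
which decreases in $\delta$. A wide window can thus show accurately that a narrow one is nearly empty. This leads us to set
$$\tilde M_\delta(x)=\Big(\min_{j\ge0:\ 2^j\delta\le1/2}\hat M_{2^j\delta}(x)-\eta_\delta\Big)_+.$$
The rule combines soft thresholding with a comparison of bandwidths, in the spirit of Lepski, Mammen and Spokoiny (1997).

Let $m\ge2$ be a power of two. For each $R\in\{2^i:i\in\mathbb Z\}$ with $4/m\le R\le m$, put $\delta_R=(mR)^{-1/2}\in[1/m,1/2]$. For $x\in[R,2R)$, define
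$$\tilde f_m(x)=\frac{\tilde M_{\delta_R}(x)}{\delta_Rx},\qquad Q_mf(x)=\frac{M_{\delta_R}(x)}{\delta_Rx}=\int K(v)f\big(x(1+\delta_Rv)\big)dv.$$
Both functions are set to zero outside $[4/m,2m)$.

**Proposition 2.3.** *For every density $f\in\mathbb L^2(\mathbb R^+)$ and every power of two $m\in[2,n]$,*
$$\mathbb E\|\tilde f_m-Q_mf\|^2\le C\begin{cases}m\,n^{-2/3},&k=1,\\ m^{k-1/2}n^{-1/2},&k\ge2.\end{cases}$$

### 2.5. Adaptive estimation

We choose between the two families by penalized hold-out; see Wegkamp (2003) and Massart (2007) for this technique. To simplify notation, assume that a second independent sample $Y_1',\dots,Y_n'$ from (1) is available. Splitting one sample in two changes the rates only by constants.

From the first sample, compute
$$\mathcal G_m=\{\hat f_m,\ \Pi_m\tilde f_m\}\subset S_m,\qquad\hat\nu_m=\frac1n\sum_{i=1}^n\omega_m(Y_i)^{k-1},\qquad\mathrm{pen}(m)=\frac{m^k\hat\nu_m\log^2n}{n},$$
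for $m$ in $\mathcal M_n=\{2^l:\ l\ge1,\ 2^{lk}\le n/\log n\}$. Let $(\hat m,f^*)$ minimize
$$\|g\|^2-\frac2n\sum_{i=1}^nTg(Y_i')+\mathrm{pen}(m)\qquad\text{over } m\in\mathcal M_n,\ g\in\mathcal G_m.$$

**Theorem 2.1.** *There are constants $n_0$ and $C$ such that, for $n\ge n_0$ and every density $f\in\mathbb L^2(\mathbb R^+)$,*
$$\mathbb E\|f^*-f\|^2\le\min_{m\in\mathcal M_n}\Big\{3\min\big(\mathbb E\|\hat f_m-f\|^2,\ \mathbb E\|\Pi_m\tilde f_m-f\|^2\big)+\frac{4m^k\nu_m\log^2n}{n}\Big\}+\frac{C(1+\|f\|^2)}n.$$

## 3. Rates of convergence on Sobolev–Laguerre balls

### 3.1. Sobolev–Laguerre spaces

For $s>0$ and $D>0$, let $|g|_s^2=\sum_{j\ge1}j^sa_j^2(g)$, and let $\mathcal W^s(D)$ be the set of probability densities $f\in\mathbb L^2(\mathbb R^+)$ with $|f|_s^2\le D$. The underlying spaces are studied by Bongioanni and Torrea (2009).

We also use the norm $\|g\|_{(s)}^2=\sum_{j\ge0}(2j+1)^sa_j^2(g)$. On $\mathcal W^s(D)$,
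$$\|f\|^2_{(s)}\le2+3^sD,\qquad\|f-\Pi_mf\|^2\le Dm^{-s}.$$

With $\psi_n$ as in the table of Section 1, define $m_n$ by $m_n^{-s}=\psi_n$. In the results below, constants may also depend on $s$ and $D$.

### 3.2. Upper rates

**Theorem 3.1.** *Assume (1)–(2), and let $s>0$, $D>0$. For $n$ large enough, the following bounds hold uniformly over $f\in\mathcal W^s(D)$.*

(i) *If $s\ge1$ and $m_n\le m\le2m_n$, then $\mathbb E\|\hat f_m-f\|^2\le C\psi_n$.*

(ii) *If $s<1$ and $m=\lceil n^{1/(s+2k)}\rceil$, then $\mathbb E\|\hat f_m-f\|^2\le Cn^{-s/(s+2k)}$.*

(iii) *If $s<1$ and $m$ is a power of two in $[m_n,2m_n]$, then $\mathbb E\|\tilde f_m-f\|^2\le C\psi_n$.*

(iv) *The estimator $f^*$, which depends on neither $s$ nor $D$, satisfies $\mathbb E\|f^*-f\|^2\le C\psi_n$.*

### 3.3. Lower bounds

**Theorem 3.2.** *Assume (1)–(2), and let $s>0$, $D>0$. There is $c>0$ such that, for $n$ large enough and every estimator $\hat f$ based on $Y_1,\dots,Y_n$,*
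$$\sup_{f\in\mathcal W^s(D)}\mathbb E_f\|\hat f-f\|^2\ge c\,\psi_n.$$

Hence $\psi_n$ is the minimax rate, and adaptation costs only a constant factor.

Call an estimator *linear* if it equals $n^{-1}\sum_iG(Y_i,\cdot)$ for a nonrandom measurable map $y\mapsto G(y,\cdot)\in\mathbb L^2(\mathbb R^+)$, which may depend on $n$, $s$ and $D$.

**Theorem 3.3.** *Assume (1)–(2), and let $0<s<1$, $D>0$. There is $c>0$ such that, for $n$ large enough, every linear estimator has maximal risk at least $c\,n^{-s/(s+2k)}$ on $\mathcal W^s(D)$.*

By Theorem 3.1(ii), this is the linear minimax rate. It exceeds $\psi_n$ by a power of $n$.

## 4. Concluding remarks

The proof of Theorem 3.2 exhibits least favourable densities. In case (a), they oscillate on a fixed interval. In case (b), about $\log n$ spatial scales contribute equally. In cases (c) and (d), the oscillations are at distance of order $m_n$ and $m_n^s$ from the origin, respectively. In case (e), they are carried by a small fraction of the unit intervals at distance of order $m_n$.

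We have not determined exact asymptotic constants or studied the numerical behaviour of $f^*$. The proofs use the fact that $T$ is a differential operator, so they do not cover $\beta(1,k)$ noise with noninteger $k$.

## 5. Proofs

### 5.1. Proof of Proposition 2.1

For $g\in C^1([0,\infty))$ and $r>0$,
$$\int_0^1\big(g(xv)+r^{-1}xv\,g'(xv)\big)rv^{r-1}dv=\big[v^rg(xv)\big]_0^1=g(x).$$
Applying this successively to $V_1,\dots,V_k$ gives the first identity in (i). Integration against $f$ gives the second.

For (ii), write $Y_1=ZV_1$ with $Z$ independent of $V_1$. Then
$$f_Y(y)=r_1y^{r_1-1}\,\mathbb E\big[Z^{-r_1}\mathbf 1_{Z>y}\big].$$
So $yf_Y(y)\le r_1$, and $y^{1-r_1}f_Y(y)$ is nonincreasing, which gives the last claim. □

### 5.2. Proof of Proposition 2.2

Let $h\in S_m$ with $\|h\|=1$. By (3), the operator $x\partial$ maps $S_m$ into $S_{m+1}$ with norm at most $Cm$. Together with $|\varphi_j|\le\sqrt2$, this gives
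$$Th\in S_{m+k},\qquad\|Th\|\le Cm^k,\qquad\|h\|^2_\infty\le2m.\tag{6}$$

Put $\Delta=\partial+1$. Then $\Delta^q\varphi_j=\sqrt2(-2)^qL^{(q)}_{j-q}(2x)e^{-x}$, where $L^{(q)}_{j-q}$ is the generalized Laguerre polynomial, taken to be zero if $q>j$. Orthogonality of these polynomials yields
$$\int_0^\infty x^q(\Delta^qh)^2dx=2^q\sum_{j<m}j(j-1)\cdots(j-q+1)a_j^2(h)\le(2m)^q.\tag{7}$$
For $w=\Delta^qh$ we have $w^2(y)=2\int_y^\infty(w^2-w\,\Delta^{q+1}h)$. By (7) and the Cauchy–Schwarz inequality,
$$(\Delta^qh(y))^2\le2(2m/y)^q\big(1+\sqrt{2m/y}\big).\tag{8}$$
Also, $Th-h$ is a fixed linear combination of the functions $x^p\Delta^qh$ with $1\le p\le k$ and $0\le q\le p$.

*Pointwise bound.* For $y\le m$, (8) gives
$$(y^p\Delta^qh(y))^2\le Cy^{2p}(m/y)^{p+1/2}\le Cm^{k+1/2}\omega_m(y)^{k-1/2}.$$
The term $h^2(y)$ is bounded by (6). For $y>m$, apply (8) with $q=0$ to $Th\in S_{m+k}$. This gives $(Th(y))^2\le C\|Th\|^2\le Cm^{2k}$, and the first inequality in (5) follows.

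*Second moment.* Restrict the integral defining $\nu_m$ to $[y/2,y]$. Proposition 2.1(ii) and $\omega_m(y/2)\ge\omega_m(y)/2$ give
$$y\,\omega_m(y)^{k-1}f_Y(y)\le C\nu_m.$$
For $y\le m$ and $1\le p\le k$, it follows that $y^pf_Y(y)\le C\nu_m$. Hence, by (7),
$$\int_0^m(y^p\Delta^qh)^2f_Y\,dy\le C\nu_m\,m^{p-q}(2m)^q\le Cm^k\nu_m.$$
The term $h$ contributes at most $2m$. For $y>m$ we have $f_Y(y)\le C\nu_mm^{-k}$, so (6) gives $\int_m^\infty(Th)^2f_Y\le Cm^k\nu_m$. □

### 5.3. Proof of Proposition 2.3

**Lemma 5.1.** *For $R>0$ and $1/n\le\delta\le1/2$,*
$$\mathbb E\int_R^{2R}(\tilde M_\delta-M_\delta)^2dx\le CR\min(\eta_\delta^2,\ \eta_\delta\,\delta).$$

*Proof.* Write $\eta=\eta_\delta$, and let $J$ be the largest integer with $2^J\delta\le1/2$. For $0\le j\le J$, put $\xi_j(x)=\hat M_{2^j\delta}(x)-M_{2^j\delta}(x)$, and let $Z=\max_j|\xi_j|$.

The function $TK_{x,\delta}$ is bounded by $C\delta^{-k}$. It vanishes outside $[x(1-\delta),x(1+\delta)]$, which has $f_Y$-probability at most $C\delta$ by Proposition 2.1(ii). Therefore
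$$\mathbb E\xi_0^2\le C\eta^2,\qquad\mathbb E\xi_0^4\le C(\eta^4+\delta^{1-4k}n^{-3})\le C\eta^4,$$
where we used $n\delta\ge1$. The same argument for $2^j\delta$ gives
$$\mathbb E\xi_j^2\le C\eta^22^{-j(2k-1)},\qquad\mathbb E\xi_j^4\le C\eta^42^{-j(4k-2)},\qquad\mathbb EZ^2\le C\eta^2.\tag{9}$$
Since $M_{2^j\delta}\ge M_\delta\ge0$,
$$-\min(M_\delta,\ \eta+Z)\le\tilde M_\delta-M_\delta\le|\xi_0|.\tag{10}$$
This proves the bound $CR\eta^2$.

For the other bound, note that $\int K_{x,\delta}(u)\,dx/x\le\|K\|_\infty\log\frac{1+\delta}{1-\delta}\le C\delta$ for every $u>0$. As $\int f=1$, we obtain
$$\int_R^{2R}M_{2^j\delta}(x)\,dx\le C2^j\delta R,\qquad0\le j\le J.\tag{11}$$
By (10), the square of the negative part of $\tilde M_\delta-M_\delta$ is at most $M_\delta(\eta+Z)$. By (9) and (11), its expected integral is at most $CR\eta\delta$.

For the positive part, consider the increasing deterministic sets
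$$A_j=\{x\in[R,2R):M_{2^j\delta}(x)>\eta/2\},\qquad0\le j\le J.$$
By (11), $|A_j|\le C2^j\delta R/\eta$. By (9) and (10), the set $A_0$ contributes at most $C|A_0|\eta^2\le CR\eta\delta$. For $x\in[R,2R)\setminus A_j$,
$$0\le\tilde M_\delta\le(\xi_j-\eta/2)_+\le\xi_j^2/\eta,\qquad\text{so}\qquad\mathbb E\tilde M_\delta^2\le C\eta^22^{-j(4k-2)}.$$
The sets $A_{j+1}\setminus A_j$, $j<J$, thus contribute at most
$$CR\eta\delta\sum_{j\ge0}2^{-j(4k-3)}\le CR\eta\delta.$$
Finally, $2^{-J}<4\delta$, so the complement of $A_J$ contributes at most $CR\eta^2\delta^{4k-2}$. This is at most $CR\eta\delta$, because $\eta\delta^{4k-3}=\delta^{3k-5/2}n^{-1/2}\le1$. □

Set $t_R=\eta_{\delta_R}/\delta_R=(mR)^{(2k+1)/4}n^{-1/2}$. Lemma 5.1 gives
$$\mathbb E\|\tilde f_m-Q_mf\|^2\le C\sum_{R\le m,\ R\text{ dyadic}}\frac{\min(t_R^2,t_R)}R.$$
If $k\ge2$, then $t_R/R$ is proportional to the positive power $R^{(2k-3)/4}$. The sum is at most $Ct_m/m=Cm^{k-1/2}n^{-1/2}$.

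If $k=1$, then $t_R=(R/R_0)^{3/4}$ with $R_0=n^{2/3}/m$. The summand is $R_0^{-1}\min\{(R/R_0)^{1/2},(R/R_0)^{-1/4}\}$, so the sum is at most $C/R_0$. □

### 5.4. Proof of Theorem 2.1

We use Bernstein's inequality (Massart (2007), Chapter 2) in the following form. If $W_i$ are i.i.d. with $|W_i|\le b$ and $\mathbb EW_i^2\le v$, then with probability at least $1-2e^{-t}$,
$$\Big|\frac1n\sum_iW_i-\mathbb EW_1\Big|\le\sqrt{2vt/n}+bt/n.$$
Take $t=5\log n$, and recall that $m^k\log n\le n$ on $\mathcal M_n$.

First apply the inequality to $W_i=\omega_m(Y_i)^{k-1}$, with $b=(2m)^{k-1}$ and $v=b\nu_m$. We get $\nu_m-\hat\nu_m\le\nu_m/2+2bt/n$. Since $bt/n\le C$ and $\hat\nu_m\ge1$, this yields $\nu_m\le C\hat\nu_m$.

Next put $\xi(h)=n^{-1}\sum_iTh(Y_i')-\langle h,f\rangle$. Let $h=g-g'$ with $g\in\mathcal G_m$ and $g'\in\mathcal G_{m'}$, and let $\bar m=\max(m,m')$. Conditionally on the first sample, $h$ is a fixed element of $S_{\bar m}$. Bernstein's inequality and Proposition 2.2 give
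$$\xi(h)^2\le C\|h\|^2\Big(\frac{\bar m^k\nu_{\bar m}\log n}n+\frac{\bar m^{2k}\log^2n}{n^2}\Big)\le C\|h\|^2\,\frac{\bar m^k\nu_{\bar m}\log n}n.$$

There are $O(\log^2n)$ pairs of candidates. Hence, for $n\ge n_0$, there is an event $\Omega$ with $\mathbb P(\Omega^c)\le Cn^{-5}\log^2n$ on which, for all pairs,
$$\xi(g-g')^2\le\tfrac14\|g-g'\|^2\big(\mathrm{pen}(m)+\mathrm{pen}(m')\big).$$
For $g\in\mathcal G_m$, the definition of $f^*$ implies
$$\|f^*-f\|^2\le\|g-f\|^2+\mathrm{pen}(m)-\mathrm{pen}(\hat m)+2\xi(f^*-g).$$
On $\Omega$,
$$2|\xi(f^*-g)|\le\tfrac14\|f^*-g\|^2+\mathrm{pen}(m)+\mathrm{pen}(\hat m).$$
Using $\|f^*-g\|^2\le2\|f^*-f\|^2+2\|g-f\|^2$, we obtain on $\Omega$
$$\|f^*-f\|^2\le3\|g-f\|^2+4\,\mathrm{pen}(m).$$

To handle $\Omega^c$, note that Proposition 2.2 gives $\|\hat f_m\|^2\le Cm^{2k}$. Also $\tilde M_\delta\le C\delta^{-k}$, so
$$\|\tilde f_m\|^2\le C\sum_R\delta_R^{-2k-2}R^{-1}\le Cm^{2k+1}.$$
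Thus $\|f^*\|^2\le Cn^3$ always, and $\Omega^c$ contributes at most $C(1+\|f\|^2)/n$. We conclude by taking expectations, since $\mathbb E\hat\nu_m=\nu_m$. □

### 5.5. Proof of Theorem 3.1

**Proof of (i) and (ii).** We first show that
$$\int_0^\infty(1+x)^sf^2(x)\,dx\le C\|f\|^2_{(s)}.\tag{12}$$
By (3), $\|xh\|_{(t)}\le C_t\|h\|_{(t+2)}$ for $t\ge0$. So $\|x^dh\|\le C\|h\|_{(2d)}$ for each integer $d\ge0$.

The interpolation theorem of Stein and Weiss (1958) says that a linear map bounded between two $\mathbb L^2$ spaces, and also between their versions with weights $w_1,w_2$, is bounded for the weights $w_1^\theta,w_2^\theta$, $0\le\theta\le1$. Apply it to $(a_j)\mapsto\sum a_j\varphi_j$, with $w_1=(2j+1)^{2d}$, $w_2=x^{2d}$, $2d\ge s$ and $\theta=s/(2d)$. This proves (12).

Since $Y_1\le X_1$, the Cauchy–Schwarz inequality and (12) give, for $s>1$,
$$\mu_m^2\le C\int_0^\infty\omega_m(x)^{2k-1}(1+x)^{-s}dx\le C\begin{cases}1,&s>2k,\\ \log(1+m),&s=2k,\\ m^{2k-s},&1<s<2k.\end{cases}$$
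For $s\le1$, we use $\mu_m\le(2m)^{k-1/2}$. Therefore
$$\frac{m^{k+1/2}\mu_m}n\le\frac Cn\begin{cases}m^{k+1/2},&s>2k,\\ m^{k+1/2}\sqrt{\log(1+m)},&s=2k,\\ m^{2k+(1-s)/2},&1\le s<2k,\\ m^{2k},&s<1.\end{cases}\tag{13}$$
For the stated choices of $m$, the right side is $O(m^{-s})$. Corollary 2.1 gives (i) and (ii).

**Proof of (iii).** For $m\asymp m_n$, the bound of Proposition 2.3 is $O(m^{-s})$. It remains to show that $\|f-Q_mf\|^2\le Cm^{-s}$.

For $h\in\mathbb L^2(\mathbb R^+)$, Jensen's inequality gives $\int_R^{2R}(Q_mh)^2\le2\int_{R/2}^{3R}h^2$. The intervals $[R/2,3R)$ overlap at most three times, so $Q_m$ is bounded on $\mathbb L^2$ uniformly in $m$.

Now let $h\in S_\ell$. By (4),
$$\int x(h'^2+h^2)\,dx=\langle\mathcal Lh,h\rangle\le2\ell\|h\|^2.$$
With $\|h\|_\infty^2\le2\ell\|h\|^2$, this shows that the integral of $h^2$ outside $[4/m,2m)$ is at most $C(\ell/m)\|h\|^2$. On $[R,2R)$, write
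$$h(x(1+\delta_Rv))-h(x)=\int_0^v\delta_Rx\,h'(x(1+\delta_Ru))\,du.$$
Minkowski's inequality and $\delta_R^2R=1/m$ yield
$$\int_R^{2R}(Q_mh-h)^2\le C\delta_R^2R^2\int_{R/2}^{3R}h'^2\le\frac Cm\int_{R/2}^{3R}xh'^2.$$
Summing over $R$ and using the boundedness of $Q_m$, we get
$$\|h-Q_mh\|\le C\min\big(1,\sqrt{\ell/m}\big)\|h\|,\qquad h\in S_\ell.$$

Decompose $f=\sum_{l\ge0}g_l$, with $g_0=\Pi_1f$ and $g_l=(\Pi_{2^l}-\Pi_{2^{l-1}})f$ for $l\ge1$. Then $\|g_l\|\le C2^{-ls/2}$. Since $0<s<1$,
$$\|f-Q_mf\|\le C\sum_{l\ge0}\min\big(1,\sqrt{2^l/m}\big)2^{-ls/2}\le Cm^{-s/2}.$$

**Proof of (iv).** Take a power of two $m\in[m_n,2m_n]$. In all five cases $m_n^k\le n^{2/3}$, so $m\in\mathcal M_n$ for large $n$. We have
$$\|\Pi_m\tilde f_m-f\|^2\le\|\tilde f_m-f\|^2+Dm^{-s}.$$
By (i), (iii) and Theorem 2.1, it suffices to show that $m^k\nu_m\log^2n/n\le Cm^{-s}$.

For $s\ge1$, this follows from (13), since $\nu_m\le\mu_m$ and $\log^2n\le C\sqrt m$. For $s<1$, use $\nu_m\le(2m)^{k-1}$. In case (d), the quantity is at most $Cm\log^2n/n\le Cmn^{-2/3}\le Cm^{-s}$. In case (e), it is at most $Cm^{2k-1}\log^2n/n\le Cm^{-2s}\log^2n\le Cm^{-s}$. □

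### 5.6. Proof of Theorem 3.2

We use the hypercube method of Assouad (1983). As in Belomestny *et al.* (2016), we perturb the density of $Y$ and recover the perturbation of $f$ by inversion. Our perturbations are compactly supported. In this proof, $m=m_n$ need not be an integer.

**Step 1. Elementary perturbations.** Let $\mathcal Ag(y)=\int g(x)f_U(y/x)\,dx/x$, so that $f_Y=\mathcal Af$. Let $T^*=\sum_{p\le k}c_p^*x^p\partial^p$ be the formal adjoint of $T$; then $c_k^*\ne0$. For $v\in C_c^\infty(0,\infty)$,
$$\mathcal AT^*v=v,\qquad\int T^*v=\int v.\tag{14}$$
The second identity holds because $T1=1$. For the first, take $g\in C_c^\infty(0,\infty)$ and put $\bar g(x)=\mathbb Eg(xU)$. Since $T$ commutes with dilations, Proposition 2.1 gives $T\bar g=g$. Hence $\langle\mathcal AT^*v,g\rangle=\langle T^*v,\bar g\rangle=\langle v,g\rangle$.

Fix $v,w\in C_c^\infty(0,1)$ such that
$$v\ne0,\qquad\int v=0,\qquad\int w=1,\qquad w\ge\sum_{p\le k}2^p|c_p^*||v^{(p)}|.$$
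To obtain them, choose a density $w$ positive on the support of $v$, and multiply $v$ by a small constant.

For $1\le R\le m$, put $\tau=\sqrt{R/m}\le1$. For an interval $I=(z,z+\tau)\subset[R,2R]$, set $v_I(x)=v((x-z)/\tau)$, define $w_I$ likewise, and let
$$e_I=(\tau/R)^kT^*v_I=\sum_{p=0}^kc_p^*\Big(\frac\tau R\Big)^{k-p}\Big(\frac xR\Big)^pv^{(p)}\Big(\frac{x-z}\tau\Big).$$
As $\tau/R\le m^{-1/2}$, the term $p=k$ dominates in $\mathbb L^2$ for large $m$. With (14), we obtain
$$|e_I|\le w_I,\quad\int e_I=0,\quad\mathcal Ae_I=(\tau/R)^kv_I,\quad\|e_I\|^2\ge c\tau,\quad\|e_I^{(q)}\|_\infty\le C_q\tau^{-q}.\tag{15}$$

We also use the density $b_R(x)=R^{-1}w(x/R-3)$, supported in $(3R,4R)$. The variable $-\log U$ is a sum of independent exponential variables, so $f_U$ is bounded below on $[1/4,2/3]$. Consequently,
$$\mathcal Ab_R\ge c/R\quad\text{on }[R,2R].\tag{16}$$

**Step 2. Sobolev–Laguerre norms.** Let $d=\lceil s/2\rceil$, $R\ge1$ and $0<\tau\le1$. Suppose that $g\in C_c^\infty(R,4R)$ satisfies $\|g^{(q)}\|\le B\tau^{-q}$ for $0\le q\le2d$. The operator $\mathcal L^d$ is a linear combination of the $x^p\partial^q$ with $p\le d$ and $q\le2d$. By (4),
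$$\|g\|_{(2d)}=\|\mathcal L^dg\|\le CB(R/\tau^2)^d.$$
Hölder's inequality between the indices $0$ and $2d$ then gives
$$\|g\|^2_{(s)}\le CB^2(R/\tau^2)^s.\tag{17}$$
In particular, taking $\tau=1$, we get $\|b_R\|_{(s)}^2\le CR^{s-1}$.

**Step 3. The hypotheses.** A *layer* is specified by $R\in[1,m]$, a mass $\rho>0$ and an integer $N\le\sqrt{mR}$. Take $N$ disjoint intervals $I\subset[R,2R]$ of length $\tau=\sqrt{R/m}$, and set
$$a^2=\frac{\rho R^{2k-1}}{n\tau^{2k+1}},\qquad\mathcal E=a^2N\tau=\frac{N\rho\,m^kR^{k-1}}n.$$
For signs $\theta_I\in\{-1,1\}$, define
$$g=\rho b_R+a\sum_I(w_I+\theta_Ie_I).$$
By (15) and (17),
$$g\ge\rho b_R,\qquad\int g=\rho+aN\tau,\qquad\|g\|_{(s)}^2\le C(\rho^2R^{s-1}+m^s\mathcal E).\tag{18}$$

We use $J=\lfloor\log_4m\rfloor$ layers in case (b), and one layer otherwise. In the following table, sums run over the layers.

| Case | $R$ | $\rho$ | $N$ | Order of $n\sum\mathcal E$ |
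|---|---|---|---|---|
| (a) | $1$ | $1$ | $\lfloor\sqrt m\rfloor$ | $m^{k+1/2}$ |
| (b) | $4^i,\ 0\le i<J$ | $J^{-1/2}R^{1/2-k}$ | $\lfloor\sqrt{mR}\rfloor$ | $m^{k+1/2}\sqrt J$ |
| (c) | $m$ | $m^{(1-s)/2}$ | $\lfloor m\rfloor$ | $m^{2k+(1-s)/2}$ |
| (d) | $m^s$ | $1$ | $\lfloor\sqrt{mR}\rfloor$ | $m^{(s+3)/2}$ |
| (e) | $m$ | $1$ | $\lfloor m^s\rfloor$ | $m^{s+2k-1}$ |

In every case, the definition of $m=m_n$ gives
$$\sum\mathcal E\asymp m^{-s},\qquad\sum N\tau\le Cm^s,\qquad\sum\rho\le C,\qquad\sum\rho^2R^{s-1}\le1.\tag{19}$$

Let $H_\theta$ be the sum of the functions $g$ over the layers. Its integral $P$ does not depend on $\theta$. It is bounded, because
$$\sum aN\tau\le\Big(\sum\mathcal E\Big)^{1/2}\Big(\sum N\tau\Big)^{1/2}\le C.$$
Moreover $\|H_\theta\|_{(s)}\le C$. For a single layer, this follows from (18) and (19). In case (b), $\|\cdot\|_{(s)}=\|\mathcal L^k\cdot\|$ on these functions, and the layers have disjoint supports. The squared norms therefore add, and the same bounds apply.

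Set
$$f_\theta=(1-\varepsilon P)e^{-x}+\varepsilon H_\theta.$$
Since $e^{-x}$ is a multiple of $\varphi_0$, we have $|f_\theta|_s=\varepsilon|H_\theta|_s$. So for a small fixed $\varepsilon>0$, all the $f_\theta$ belong to $\mathcal W^s(D)$.

**Step 4. Testing.** Let $\theta$ and $\theta'$ differ only at $I$. By (15), (16) and (18),
$$\chi^2(\mathcal Af_{\theta'},\mathcal Af_\theta)\le\frac{4\varepsilon^2a^2(\tau/R)^{2k}\,\tau\|v\|^2}{c\,\varepsilon\rho/R}=\frac{C\varepsilon}n.$$
By Pinsker's inequality, the total variation distance between the two laws of the sample is at most $\sqrt{C\varepsilon/2}$. We choose $\varepsilon$ so that it is at most $1/2$.

Let $\bar f$ be the average of the $f_\theta$. For an estimator $\hat f$, put $\hat t_I=\langle\hat f-\bar f,e_I\rangle/(\varepsilon a\|e_I\|^2)$, where $a$ is the amplitude of the layer containing $I$. The $e_I$ have disjoint supports, so
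$$\|\hat f-f_\theta\|^2\ge\sum_I\varepsilon^2a^2\|e_I\|^2(\hat t_I-\theta_I)^2.$$
Pair the vectors $\theta$ that differ only at $I$, and use $(t-1)^2+(t+1)^2\ge2$. The total variation bound shows that the average over $\theta$ of $\mathbb E_\theta(\hat t_I-\theta_I)^2$ is at least $1/2$. By (15) and (19), the average risk is at least
$$c\,\varepsilon^2\sum\mathcal E\ge c'm^{-s}=c'\psi_n.\qquad□$$

### 5.7. Proof of Theorem 3.3

We use Steps 1 and 2 above with $R=m=n^{1/(s+2k)}$, so that $\tau=1$. Take $\lfloor m\rfloor$ disjoint unit intervals $I\subset[m,2m]$. With $a=m^{-s/2}$, set
$$f_0=(1-\varepsilon)e^{-x}+\varepsilon b_m,\qquad f_{I,\pm}=(1-\varepsilon-\varepsilon a)e^{-x}+\varepsilon b_m+\varepsilon a(w_I\pm e_I).$$
By (15) and (17), these functions belong to $\mathcal W^s(D)$ for a small fixed $\varepsilon$.

Consider a linear estimator with finite maximal risk. Put
$$G_I(y)=\frac{\langle G(y,\cdot),e_I\rangle}{\|e_I\|},\qquad\lambda_I=\int G_I\,\mathcal Ae_I.$$
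Finiteness of the risk implies that $G_I(Y_1)$ is square integrable under each of the above densities.

Suppose first that $\lambda_I\le\|e_I\|/2$ for some $I$. The biases of the estimator in the direction $e_I/\|e_I\|$ under $f_{I,+}$ and $f_{I,-}$ differ by $2\varepsilon a(\lambda_I-\|e_I\|)$. One of the two risks is therefore at least $\varepsilon^2a^2\|e_I\|^2/4\ge cm^{-s}$.

Otherwise, $\lambda_I\ge c$ for all $I$. Since $\int\mathcal Ae_I=0$, the Cauchy–Schwarz inequality, (15) and (16) give
$$c^2\le\mathrm{Var}_{f_0}\big(G_I(Y_1)\big)\int\frac{(\mathcal Ae_I)^2}{\mathcal Af_0}\le Cm^{1-2k}\,\mathrm{Var}_{f_0}\big(G_I(Y_1)\big).$$
By Bessel's inequality, the risk at $f_0$ is at least
$$\frac1n\sum_I\mathrm{Var}_{f_0}\big(G_I(Y_1)\big)\ge\frac{c\,m^{2k}}n=c\,m^{-s}.$$
In both cases, the maximal risk is at least $c\,n^{-s/(s+2k)}$. □

## References

1. Assouad, P. (1983). Deux remarques sur l'estimation. *C. R. Acad. Sci. Paris Sér. I* **296**, 1021–1024.
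2. Belomestny, D., Comte, F. and Genon-Catalot, V. (2016). Nonparametric Laguerre estimation in the multiplicative censoring model. *Electron. J. Stat.* **10**, 3114–3152.
3. Belomestny, D., Comte, F. and Genon-Catalot, V. (2017). Correction to: Nonparametric Laguerre estimation in the multiplicative censoring model. *Electron. J. Stat.* **11**, 4845–4850.
4. Belomestny, D. and Goldenshluger, A. (2020). Nonparametric density estimation from observations with multiplicative measurement errors. *Ann. Inst. Henri Poincaré Probab. Stat.* **56**, 36–67.
5. Bongioanni, B. and Torrea, J. L. (2009). What is a Sobolev space for the Laguerre function systems? *Studia Math.* **192**, 147–172.
6. Brenner Miguel, S., Comte, F. and Johannes, J. (2021). Spectral cut-off regularisation for density estimation under multiplicative measurement errors. *Electron. J. Stat.* **15**; arXiv:2009.10547.
7. Chesneau, C. (2013). Wavelet estimation of a density in a GARCH-type model. *Comm. Statist. Theory Methods* **42**, 98–117.
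8. Comte, F. and Genon-Catalot, V. (2018). Laguerre and Hermite bases for inverse problems. *J. Korean Statist. Soc.* **47**, 273–296.
9. Donoho, D. L., Johnstone, I. M., Kerkyacharian, G. and Picard, D. (1996). Density estimation by wavelet thresholding. *Ann. Statist.* **24**, 508–539.
10. Goldenshluger, A. and Lepski, O. (2014). On adaptive minimax density estimation on $\mathbb R^d$. *Probab. Theory Related Fields* **159**, 479–543.
11. Juditsky, A. and Lambert-Lacroix, S. (2004). On minimax density estimation on $\mathbb R$. *Bernoulli* **10**, 187–220.
12. Lepski, O., Mammen, E. and Spokoiny, V. (1997). Optimal spatial adaptation to inhomogeneous smoothness: an approach based on kernel estimates with variable bandwidth selectors. *Ann. Statist.* **25**, 929–947.
13. Massart, P. (2007). *Concentration Inequalities and Model Selection.* Lecture Notes in Mathematics 1896, Springer.
14. Stein, E. M. and Weiss, G. (1958). Interpolation of operators with change of measures. *Trans. Amer. Math. Soc.* **87**, 159–172.
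15. Szegő, G. (1975). *Orthogonal Polynomials*, 4th ed. American Mathematical Society.
16. Vardi, Y. (1989). Multiplicative censoring, renewal processes, deconvolution and decreasing density: nonparametric estimation. *Biometrika* **76**, 751–761.
17. Wegkamp, M. (2003). Model selection in nonparametric regression. *Ann. Statist.* **31**, 252–273.
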